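# When is viscosity necessary? Sharp compactness and symmetry conditions for strong convergence of forward-backward splitting

Claude

*Autonomous unpublished manuscript*

**Abstract:** Viscosity terms are added to forward-backward methods to force convergence in norm. We ask when they can be left out. We consider a two-step scheme with summable inertial terms and step sizes in a compact part of the usual range; it includes the classical forward-backward method. We show that a maximal monotone operator gives strong convergence for every solvable problem with a cocoercive forward operator if and only if it is demiregular. For convex minimization, we give a necessary and sufficient condition for strong convergence from every starting point, and show that it depends only on the sublevel sets up to a bounded dilation. We also find a sharp form of Bruck's theorem on even functions. Suppose that, near a minimizer, reflection maps the sublevel set of height $2^{-n-R_n}$ into a fixed dilate of the one of height $2^{-n}$, where $(R_n)$ is nondecreasing. In infinite dimensions, this guarantees strong convergence exactly when $\sum R_n^{-2}=\infty$. Finally, we classify the pointwise convex semialgebraic penalties for which the scheme converges in $L^2$ on every solvable regularized least-squares problem.

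**Keywords:** forward-backward algorithm; strong convergence; viscosity method; demiregularity; image restoration

**Mathematics Subject Classification:** 47H05, 47J25, 65J22, 90C25

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space. We study the problem of finding $x\in\mathcal H$ with

$$0\in Ax+Bx, \tag{1.1}$$

where $A$ is $\mu$-cocoercive, $B$ is maximal monotone, and the solution set $S$ is nonempty. The forward-backward method [1, 2] iterates the maps

$$\Gamma_k=(Id+\lambda_kB)^{-1}(Id-\lambda_kA),$$

and in general it converges only weakly. In 2000, Moudafi [3] obtained norm convergence of fixed-point iterations by mixing in a small multiple of a contraction $f$, the viscosity term. Kitkuan et al. [4, 5] developed inertial and two-step forward-backward methods of this type. In 2024, Ungchittrakool and Artsawang [6] combined them into the scheme

$$x_{k+1}=\gamma_kf(x_k)+(1-\gamma_k)\,T_k\big(x_k+\theta_k(x_k-x_{k-1})\big), \tag{1.2}$$

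where

$$T_k=\beta_kId+(1-\beta_k)\,\Gamma_k\circ\big(\alpha_kId+(1-\alpha_k)\Gamma_k\big).$$

They proved strong convergence under conditions that include $\gamma_k\to0$ and $\sum\gamma_k=\infty$, and applied the result to convex minimization and image restoration.

The viscosity term perturbs every step, even a step taken from a solution. One would therefore like to know which problems need it. Two kinds of results are available.

The first kind consists of specially built examples in which norm convergence fails. They are due to Genel and Lindenstrauss [7], Baillon [8], Güler [9] and Hundal [10]; see also [11] and the recent papers [12, 13].

The second kind consists of sufficient conditions, surveyed in [14]. Many are compactness assumptions, which Attouch, Briceño-Arias and Combettes [15] unified under the name demiregularity. Others are symmetry assumptions. Bruck [16] proved that gradient flows of even convex functions converge strongly, Brezis and Lions [17] treated the proximal iteration for odd operators, and Okochi [18] allowed a dilation in the evenness condition. See [19] for a recent result on quadratic problems. For inverse problems, Daubechies, Defrise and De Mol [20] proved strong convergence for $\ell^q$ penalties on basis coefficients, while Eicke [21] obtained weak convergence under general convex constraints.

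We prove converses and sharp forms of these sufficient conditions, which to our knowledge are new. We study (1.2) with the viscosity term removed:

$$(\textbf{Algorithm 1})\qquad x_0=x_1\in\mathcal H,\qquad x_{k+1}=T_k\big(x_k+\theta_k(x_k-x_{k-1})\big),\quad k\ge1.$$

The parameters are always assumed to be *admissible*. This means that $\alpha_k,\beta_k,\theta_k\in[0,1]$ and

$$\sup_k\beta_k<1,\qquad 0<\inf_k\lambda_k\le\sup_k\lambda_k<2\mu,\qquad \theta_k\|x_k-x_{k-1}\|\le\chi_k,\qquad \sum_k\chi_k<\infty.$$

The sequences $\alpha_k,\beta_k,\lambda_k,\chi_k$ are fixed in advance, while $\theta_k$ may depend on the iterates. A sequence produced in this way is called a *run*.

**Remark 1.1.** The choice $\alpha_k=1$, $\beta_k=\theta_k=0$ gives the classical forward-backward method. So the results below cover the proximal point, projected gradient and iterative thresholding methods.

Our results are as follows.

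- **Compactness is necessary (Theorem 3.3).** If $A+B$ is not demiregular at a solution, then an arbitrarily small smooth convex perturbation destroys strong convergence. Consequently, $B$ gives strong convergence with every cocoercive $A$ for which $S\neq\emptyset$ exactly when $B$ is demiregular.
- **A criterion for a single objective (Theorems 3.4 and 4.1).** For convex minimization, strong convergence from every starting point has an exact characterization. It is unchanged if the sublevel sets are altered by at most a fixed dilation.
- **How much symmetry is needed (Theorem 3.5).** The sublevel sets may become more and more asymmetric near the minimum. For a nondecreasing bound $R_n$ on this asymmetry, the exact limit is given by the series test $\sum R_n^{-2}=\infty$.
- **Compactness or symmetry (Theorem 4.3).** A pointwise convex semialgebraic penalty gives convergence in $L^2$ on all solvable least-squares problems if and only if it satisfies an explicit compactness condition or an explicit symmetry condition.

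The main tool is a shadowing lemma. Comparisons between evolutions governed by the same operator are classical [9, 14, 22]. Our lemma matches the two time scales only up to a constant factor, and this lets it compare different problems. The sequences being shadowed satisfy a quasi-Fejér inequality related to the variational principle of Brezis and Ekeland [23]. The spiral in Lemma 2.4 follows the geometry of [10, 11], and the use of a reflected test point in Theorem 3.5 is Bruck's idea [16].

Section 2 collects the tools. Section 3 contains the main theorems. Section 4 applies them to convex minimization and image restoration, and Section 5 lists what remains open.

## 2. Preliminaries

Standard facts on convex functions and monotone operators are taken from [24]. The letters $c,C$ denote positive constants that may change from line to line. We write $\Phi\asymp\Psi$ if $c\Psi\le\Phi\le C\Psi$.

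The operator $A$ is *$\mu$-cocoercive* if $\langle Ax-Ay,x-y\rangle\ge\mu\|Ax-Ay\|^2$ for all $x,y$. In that case $A+B$ is maximal monotone, the maps $\Gamma_k$ and $T_k$ are nonexpansive and fix $S$, and

$$\|\Gamma_kx-p\|^2\le\|x-p\|^2-\Big(1-\frac{\lambda_k}{2\mu}\Big)\|x-\Gamma_kx\|^2\qquad(p\in S). \tag{2.1}$$

An operator $M$ is *demiregular at* a point $(p,b)$ of its graph if $v_n\rightharpoonup p$, $v_n^*\in Mv_n$ and $v_n^*\to b$ together imply $v_n\to p$. It is *demiregular* if this holds at every point of its graph.

The Moreau envelope of a proper lower semicontinuous convex function $g$ is

$$\operatorname{env}_\lambda g(x)=\min_y\Big\{g(y)+\frac1{2\lambda}\|x-y\|^2\Big\},\qquad \operatorname{env}g=\operatorname{env}_1g.$$

It is convex with $1/\lambda$-Lipschitz gradient, and $\operatorname{prox}_{\lambda g}=Id-\lambda\nabla\operatorname{env}_\lambda g$.

**Lemma 2.1.** *Let $\psi:\mathcal H\to[0,\infty)$ be convex with $L$-Lipschitz gradient, and let $x,z,q\in\mathcal H$.*

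(i) *We have $\|\nabla\psi(x)\|^2\le2L\psi(x)$ and $\psi(x)\le2\psi(z)+L\|x-z\|^2$.*

(ii) *If $0<\nu<1$ and $0<\lambda L\le2-2\nu$, then*

$$\|x-\lambda\nabla\psi(x)-q\|^2\le\|x-q\|^2-2\lambda\nu\,\psi(x)+2\lambda\nu^{-1}\psi(q).$$

*Proof.* Part (i) follows from the descent lemma and $\psi\ge0$. For (ii), put $a=\nabla\psi(x)$ and $b=\nabla\psi(q)$. The standard inequality $\langle a,x-q\rangle\ge\psi(x)-\psi(q)+\frac1{2L}\|a-b\|^2$ bounds the left side by

$$\|x-q\|^2-2\lambda\big(\psi(x)-\psi(q)\big)+\frac\lambda L\big(\lambda L\|a\|^2-\|a-b\|^2\big).$$

Since $\|a-b\|^2\ge(1-\nu)\|a\|^2-(\nu^{-1}-1)\|b\|^2$, the last bracket is at most $(1-\nu)\|a\|^2+(\nu^{-1}-1)\|b\|^2$. Now apply (i). □

**Lemma 2.2.** *Let $\Phi\ge0$ be convex with $1$-Lipschitz gradient, and let $X$ be a convex set with $\Gamma_kX\subset X$. Suppose that $q\in\mathcal H$, $c>0$ and $\eta\ge0$ satisfy*

$$\|\Gamma_kx-q\|^2\le\|x-q\|^2-c\big(\Phi(x)+\|x-\Gamma_kx\|^2\big)+\eta\qquad(x\in X). \tag{2.2}$$

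*Then $\|T_kx-q\|^2\le\|x-q\|^2-\frac c2(1-\beta_k)\Phi(x)+2\eta$ for $x\in X$.*

*Proof.* Let $z=\alpha_kx+(1-\alpha_k)\Gamma_kx$. Convexity of the squared norm gives $\|z-q\|^2\le\|x-q\|^2-c\|x-z\|^2+\eta$. Applying (2.2) at $z$ and then Lemma 2.1(i), we get

$$\|\Gamma_kz-q\|^2\le\|x-q\|^2-\tfrac c2\Phi(x)+2\eta.$$

A second use of convexity finishes the proof. □

An *orbit* is a sequence with $\bar x_{k+1}=T_k\bar x_k$ for all $k$ from some initial index on. Part (ii) of the next lemma adapts the sufficient condition of [15].

**Lemma 2.3.** (i) *If a run and an orbit agree at index $i$, then*

$$\sup_{k\ge i}\|x_k-\bar x_k\|\le\sum_{k\ge i}\theta_k\|x_k-x_{k-1}\|.$$

*In particular, if every orbit converges strongly, then so does every run.*

(ii) *If $A+B$ is demiregular at $(p,0)$ for every $p\in S$, then every run converges strongly.*

*Proof.* The estimate in (i) holds because the maps $T_k$ are nonexpansive. Its right side tends to $0$ as $i\to\infty$, so a run is Cauchy if all orbits are.

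For (ii), take an orbit and put $z_k=\alpha_k\bar x_k+(1-\alpha_k)\Gamma_k\bar x_k$ and $y_k=\Gamma_kz_k$. By (2.1),

$$\|\bar x_{k+1}-p\|^2\le\|\bar x_k-p\|^2-c\big(\|\bar x_k-z_k\|^2+\|z_k-y_k\|^2\big)\qquad(p\in S).$$

Hence $\bar x_k-y_k\to0$, and the vectors $(z_k-y_k)/\lambda_k+Ay_k-Az_k\in(A+B)y_k$ tend to $0$. A subsequence of $(y_k)$ converges weakly, and its limit $p$ lies in $S$ by maximal monotonicity. By demiregularity the subsequence converges strongly. Since $\|\bar x_k-p\|$ is nonincreasing, $\bar x_k\to p$. Now apply (i). □

All our counterexamples use the following spiral.

**Lemma 2.4.** *Let $(e_i)_{i\ge1}$ be orthonormal. Let $3\le n_1<n_2<\cdots$ be integers such that $J_i=n_{i+1}-n_i\ge2$ and $\sum1/J_i<\infty$. Say that $j$ is in stage $i$ if $n_i\le j<n_{i+1}$. Then there are vectors $u_j$, unit vectors $a_j$ and numbers $d_j\in(0,1]$, for $j\ge n_1$, with these properties:*

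(i) *$\|u_j\|\le1$, and $(u_j)$ does not converge strongly;*

(ii) *if $j$ is in stage $i$, then $a_j\in\operatorname{span}\{e_i,e_{i+1}\}$ and $u_j,u_{j+1}\in\operatorname{conv}\{0,2e_i,2e_{i+1}\}$;*

(iii) *$\langle a_l,u_j\rangle\le0$ whenever $l<j$;*

(iv) *$\|\rho u_{j+1}-q\|^2-\|\rho u_j-q\|^2=2\rho d_j\langle a_j,q\rangle-\rho^2d_j^2$ for all $q\in\mathcal H$ and $\rho>0$;*

(v) *$\sum_j\sum_{l\ge j}2^{j-l}\langle a_l,u_j\rangle^2<\infty$.*

*Proof.* Put $u_{n_1}=e_1$. For $j$ in stage $i$, let $\vartheta_j=\pi(j+1-n_i)/(2J_i)$, and let $u_{j+1}$ be the orthogonal projection of $u_j$ onto the line spanned by $\cos\vartheta_j\,e_i+\sin\vartheta_j\,e_{i+1}$. Then

$$u_j-u_{j+1}=d_ja_j,\qquad a_j=\sin\vartheta_j\,e_i-\cos\vartheta_j\,e_{i+1}\perp u_{j+1},$$

where $d_j=\|u_j-u_{j+1}\|$. This gives (ii), (iv) and $\sum d_j^2\le1$.

We have $u_j\rightharpoonup0$, while $\|u_j\|\ge\prod_i\cos^{J_i}(\pi/(2J_i))>0$. This proves (i).

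Let $l$ be in stage $i$ and $j>l$. If $j\le n_{i+1}$, then $u_j$ makes an angle in $[\vartheta_l,\pi/2]$ with $e_i$. Otherwise $\langle u_j,e_i\rangle=0$ and $\langle u_j,e_{i+1}\rangle\ge0$. In both cases (iii) holds.

For $l\ge j$ we have $\langle a_l,u_j\rangle^2\le\|u_j-u_{l+1}\|^2\le(l-j+1)\sum_{r=j}^ld_r^2$. So the sum in (v) is at most $\sum_{s\ge0}2^{-s}(s+1)^2$. □

With the spiral we associate the function

$$\psi(x)=\sum_{j\ge n_1}2^{-j}\langle a_j,x\rangle_+^2+\sum_{i\ge1}2^{-n_{i+2}}\langle e_i,x\rangle^2+\tfrac12\|Px\|^2, \tag{2.3}$$

where $P$ projects onto the orthogonal complement of all the $e_i$. This function is convex and positively homogeneous of degree two. It has a $1$-Lipschitz gradient and vanishes only at $0$.

## 3. Main results

**Definition 3.1.** Let $\Phi:\mathcal H\to[0,\infty)$. A sequence $(u_j)$ is a *$\Phi$-path* with weights $\tau_j\ge1$ if there are $\delta_j\ge0$ such that

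$$\|u_{j+1}-q\|^2\le\|u_j-q\|^2+\tau_j\Phi(q)+\delta_j(1+\|q\|)\qquad\text{for all }q\in\mathcal H, \tag{3.1}$$

$$\sum_j\Big(\delta_j+\tau_j\Phi(u_j)+\tau_j\Phi(u_{j+1})\Big)<\infty. \tag{3.2}$$

If $\Phi\asymp\Psi$, then $\Phi$ and $\Psi$ have the same paths. If $\Phi$ has a zero, then (3.1) shows that every path is bounded.

For each $\rho>0$, the spiral $(\rho u_j)$ is a path for the function (2.3), with $\tau_j=2^j$ and $\delta_j=0$. Indeed, the right side of Lemma 2.4(iv) is at most $\langle a_j,q\rangle_+^2\le2^j\psi(q)$. Moreover, $\langle e_i,u_j\rangle=0$ for $j\ge n_{i+1}$, so parts (iii) and (v) give

$$\sum_j2^j\psi(u_j)\le C+\sum_i2^{n_{i+1}-n_{i+2}}<\infty.$$

The next lemma shows that Algorithm 1 follows paths.

**Lemma 3.2.** *Let $\Phi\ge0$ be convex with $1$-Lipschitz gradient. Let $(u_j)$ be a $\Phi$-path with weights $\tau_j$, contained in a closed ball $X$ centered at a point of $S$. Suppose that there are $c>0$ and $\eta_j\ge0$ with $\sum\tau_j\eta_j<\infty$ such that (2.2) holds with $\eta=\eta_j$ for all $j$, all $k$ and $q\in\{u_j,u_{j+1}\}$.*

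*If $(u_j)$ does not converge strongly, then for all large $m$ no run starting at $u_m$ converges strongly.*

*Proof.* By Lemma 2.2, there is $c_1>0$ such that

$$\|T_kx-q\|^2\le\|x-q\|^2-c_1\Phi(x)+2\eta_j\qquad\big(x\in X,\ q\in\{u_j,u_{j+1}\}\big). \tag{3.3}$$

Let $(\bar x_k)$ be the orbit with $\bar x_1=u_m$. It stays in $X$. Put $N_j=\lceil\tau_j/c_1\rceil$, $k_m=1$ and $k_{j+1}=k_j+N_j$.

Fix $j\ge m$, and let $k^*$ minimize $\Phi(\bar x_k)$ over $k_j\le k<k_{j+1}$. Add the following inequalities:

- (3.3) with $x=\bar x_k$ and $q=u_j$, for $k_j\le k<k^*$;
- (3.1) with $q=\bar x_{k^*}$;
- (3.3) with $x=\bar x_k$ and $q=u_{j+1}$, for $k^*\le k<k_{j+1}$.

By the choice of $k^*$ and $N_j$, we have $\tau_j\Phi(\bar x_{k^*})\le c_1\sum_{k_j\le k<k_{j+1}}\Phi(\bar x_k)$. The terms containing $\Phi$ can therefore be dropped, which leaves

$$\|\bar x_{k_{j+1}}-u_{j+1}\|^2\le\|\bar x_{k_j}-u_j\|^2+C(\tau_j\eta_j+\delta_j),$$

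with $C$ independent of $j$ and $m$. Hence $\sup_{j\ge m}\|\bar x_{k_j}-u_j\|\to0$ as $m\to\infty$.

Now let $(x_k)$ be any run starting at $u_m$. Taking $x=q=u_m$ in (3.3) gives $\|T_ku_m-u_m\|^2\le2\eta_m\to0$. By induction on $k$, we get $\|x_k-u_m\|\to0$ as $m\to\infty$ for each fixed $k$, uni formly over the runs. Since $\theta_k\|x_k-x_{k-1}\|\le\chi_k$, dominated convergence and Lemma 2.3(i) give $\sup_k\|x_k-\bar x_k\|\to0$.

Thus $\sup_{j\ge m}\|x_{k_j}-u_j\|\to0$ as $m\to\infty$. If the run converges strongly, this supremum is at least $\frac12\limsup_{i,j\to\infty}\|u_i-u_j\|$. That is a positive number independent of $m$, so $m$ cannot be large. □

We first treat general monotone inclusions.

**Theorem 3.3.** *Fix $\mu>0$ and admissible parameters, and let $B$ be maximal monotone.*

(a) *Let $A$ be $\mu$-cocoercive and let $p\in S$. The following are equivalent.*

1. *$A+B$ is not demiregular at $(p,0)$.*
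2. *There is a convex function $\psi$ with $1$-Lipschitz gradient and unique minimizer $p$ such that, for every sufficiently small $\varepsilon>0$, Algorithm 1 applied to $(A+\varepsilon\nabla\psi,B)$ fails to converge strongly from some starting point.*

*The perturbed problem has $p$ as its only solution.*

(b) *$B$ is demiregular if and only if every run converges strongly for every $\mu$-cocoercive $A$ with $S\ne\emptyset$. The same is true if $A$ is restricted to gradients of convex functions.*

*Proof.* We begin with an observation. Let $A'$ be cocoercive, and let $M$ be monotone and demiregular at $(p,-A'p)$. Then $A'+M$ is demiregular at $(p,0)$. Indeed, if $v_n\rightharpoonup p$ and $(A'+M)v_n\ni v_n^*\to0$, then

$$c\|A'v_n-A'p\|^2\le\langle v_n^*,v_n-p\rangle\to0.$$

So $Mv_n\ni v_n^*-A'v_n\to-A'p$, and hence $v_n\to p$.

(a) Assume $p=0$ and normalize $\psi(0)=0$. Put $\bar\lambda=\sup\lambda_k$, and take $\varepsilon$ so small that $1-\bar\lambda/(2\mu)-2\bar\lambda\varepsilon>0$. The operator $A+\varepsilon\nabla\psi$ is $(1/\mu+\varepsilon)^{-1}$-cocoercive, so the parameters remain admissible. Any solution $x$ of the perturbed problem satisfies $\psi(x)\le\langle\nabla\psi(x),x\rangle\le0$, so $x=0$. The observation and Lemma 2.3(ii) now show that 2 implies 1.

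Suppose that 1 holds. Then there are $v_i\rightharpoonup0$ and $v_i^*\in(A+B)v_i$ with $v_i^*\to0$ and $\|v_i\|\to2\rho>0$. Gram–Schmidt orthogonalization along a sparse subsequence gives an orthonormal sequence $(e_i)$ with $\|v_i-2\rho e_i\|\to0$. Put $n_i=2^{i+1}$, and pass to a further subsequence so that

$$\|v_i-2\rho e_i\|+\|v_i^*\|\le4^{-n_{i+1}}. \tag{3.4}$$

Let $(u_j)$ and $\psi$ be given by Lemma 2.4 and (2.3), and let $X$ be the closed ball of radius $\rho$ about $0$.

Fix $x\in X$ and $\lambda=\lambda_k$. Let $x^+\in X$ be the image of $x$ under the perturbed forward-backward map, and put $r=x-x^+$. Then $r/\lambda-Ax-\varepsilon\nabla\psi(x)\in Bx^+$. For $v^*\in(A+B)v$, monotonicity of $B$ and cocoercivity of $A$ give

$$\begin{aligned}\langle r/\lambda-\varepsilon\nabla\psi(x),x^+-v\rangle&\ge\langle Ax-Av,x^+-v\rangle+\langle v^*,x^+-v\rangle\\&\ge-\frac{\|r\|^2}{4\mu}-\|v^*\|\,\|x^+-v\|.\end{aligned}$$

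Let $j$ be in stage $i$. Apply this inequality to $(0,0)$, $(v_i,v_i^*)$ and $(v_{i+1},v_{i+1}^*)$. The left side is affine in $v$, with a slope bounded uniformly in $x$ and $k$. By (3.4) and Lemma 2.4(ii), for $q\in\{\rho u_j,\rho u_{j+1}\}$ we obtain

$$\langle r-\lambda\varepsilon\nabla\psi(x),x^+-q\rangle\ge-\frac{\lambda}{4\mu}\|r\|^2-C4^{-j}.$$

Convexity and Lemma 2.1(i) also give

$$\langle\nabla\psi(x),x^+-q\rangle\ge\psi(x)-\psi(q)-\sqrt{2\psi(x)}\,\|r\|\ge\tfrac12\psi(x)-\psi(q)-\|r\|^2.$$

Insert both estimates into the identity $\|x^+-q\|^2=\|x-q\|^2-\|r\|^2-2\langle r,x^+-q\rangle$. This yields

$$\|x^+-q\|^2\le\|x-q\|^2-\Big(1-\frac\lambda{2\mu}-2\lambda\varepsilon\Big)\|r\|^2-\lambda\varepsilon\psi(x)+2\lambda\varepsilon\psi(q)+C4^{-j}.$$

Lemma 3.2 therefore applies to the $\psi$-path $(\rho u_j)$, with $\tau_j=2^j$ and $\eta_j=C\big(\psi(\rho u_j)+\psi(\rho u_{j+1})+4^{-j}\big)$. This proves 2.

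(b) If $B$ is demiregular, use the observation and Lemma 2.3(ii). If $B$ is not demiregular at $(p,b)$, apply (a) to the constant operator $A\equiv-b$. For small $\varepsilon$, the operator $-b+\varepsilon\nabla\psi$ is a $\mu$-cocoercive gradient. □

From now on we consider the minimization of

$$F=h+g,$$

where $h$ is convex with $L$-Lipschitz gradient, $g$ is proper, lower semicontinuous and convex, and $F$ attains its minimum. Algorithm 1 is applied with $A=\nabla h$, $B=\partial g$ and $\mu=1/L$. Put

$$\Phi_F=\operatorname{env}F-\min F.$$

**Theorem 3.4.** *For any admissible parameters, the following are equivalent.*

(i) *Every run of Algorithm 1 converges strongly.*

(ii) *Every $\Phi_F$-path converges strongly.*

Condition (ii) involves only $F$. When it holds, we say that $F$ has *property* (SC).

*Proof.* Fix a minimizer $p$ and define

$$\tilde h=h-h(p)-\langle\nabla h(p),\cdot-p\rangle,\qquad \tilde g=g-g(p)+\langle\nabla h(p),\cdot-p\rangle.$$

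Both functions are nonnegative, their sum is $F-\min F$, and they define the same maps $\Gamma_k$. By Lemma 2.1(i),

$$\tilde h(y)+\tfrac12\|x-y\|^2\asymp\tilde h(x)+\tfrac12\|x-y\|^2.$$

Adding $\tilde g(y)$ and minimizing over $y$ gives

$$\Phi_F\asymp\tilde h+\operatorname{env}\tilde g. \tag{3.5}$$

Put $v=x-\lambda_k\nabla\tilde h(x)$, so that $\Gamma_kx=v-\lambda_k\nabla\operatorname{env}_{\lambda_k}\tilde g(v)$. Since $\tilde g\ge0$, we have $\operatorname{env}_{\lambda_k}\tilde g\asymp\operatorname{env}\tilde g$ uniformly in $k$. Two applications of Lemma 2.1(ii) give

$$\|\Gamma_kx-q\|^2\le\|x-q\|^2-c\big(\tilde h(x)+\operatorname{env}\tilde g(v)\big)+C\Phi_F(q).$$

By Lemma 2.1(i),

$$\|x-v\|^2\le C\tilde h(x),\qquad \|v-\Gamma_kx\|^2\le C\operatorname{env}\tilde g(v),\qquad \operatorname{env}\tilde g(x)\le2\operatorname{env}\tilde g(v)+\|x-v\|^2.$$

Consequently, for all $x,q\in\mathcal H$ and all $k$,

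$$\|\Gamma_kx-q\|^2\le\|x-q\|^2-c\big(\Phi_F(x)+\|x-\Gamma_kx\|^2\big)+C\Phi_F(q). \tag{3.6}$$

Lemma 3.2, with $\eta_j=C(\Phi_F(u_j)+\Phi_F(u_{j+1}))$, shows that (i) implies (ii).

Conversely, by (3.6) and Lemma 2.2, every orbit satisfies

$$\|\bar x_{k+1}-q\|^2\le\|\bar x_k-q\|^2-c\,\Phi_F(\bar x_k)+C\Phi_F(q).$$

Taking $q=p$ gives $\sum\Phi_F(\bar x_k)<\infty$, so the orbit is a $\Phi_F$-path. Hence (ii) implies (i) by Lemma 2.3(i). □

We now determine how much symmetry property (SC) needs. Given a minimizer $p$, put

$$V_n=\big\{x:\ \|x\|\le1,\ F(p+x)-\min F\le2^{-n}\big\}\qquad(n\ge1).$$

**Theorem 3.5.** *Let $(R_n)$ be a nondecreasing sequence of positive integers.*

(i) *Suppose that $\sum R_n^{-2}=\infty$. If, for some minimizer $p$ and some $K\ge1$,*

$$-V_{n+R_n}\subset KV_n\qquad\text{for all }n, \tag{3.7}$$

*then $F$ has property* (SC).

(ii) *Suppose that $\sum R_n^{-2}<\infty$ and $\dim\mathcal H=\infty$. Then there is a convex function $F$ with $1$-Lipschitz gradient and a unique minimizer that satisfies (3.7) with $K=1$ but does not have property* (SC).

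*Proof.* (i) Assume $p=0$ and $\min F=0$. By Theorem 3.4, it suffices to treat the iteration $x_{k+1}=\operatorname{prox}_F(x_k)$. The subgradient inequality at $x_{k+1}$ gives

$$\langle x_k-x_{k+1},q\rangle\le F(q)-F(x_{k+1})+\tfrac12\big(\|x_k\|^2-\|x_{k+1}\|^2\big). \tag{3.8}$$

It also gives $\|x_k-x_{k+1}\|^2\le F(x_k)-F(x_{k+1})$ for $k\ge2$. Hence $\|x_k\|$ and $F(x_k)$ are nonincreasing, and $\sum_{k\ge2}F(x_k)<\infty$.

Put $v_n=x_{2^n}$. By Cauchy condensation, the numbers $\omega_n=2^nF(v_n)$ are summable. The Cauchy–Schwarz inequality gives

$$\|x_k-v_n\|^2\le\omega_n\qquad(2^n\le k\le2^{n+1}).$$

So $\sum\|v_{n+1}-v_n\|^2<\infty$, and it is enough to prove that $(v_n)$ is Cauchy.

We claim that $\liminf_n\|v_{n+R_n}-v_n\|=0$. Otherwise these norms are at least some $c>0$ for all $n\ge m_0$. Put $m_{i+1}=m_i+R_{m_i}$. Since $(R_n)$ is nondecreasing,

$$\sum_{m_i\le n<m_{i+1}}\frac{c^2}{R_n^2}\le\frac{c^2}{R_{m_i}}\le\sum_{m_i\le n<m_{i+1}}\|v_{n+1}-v_n\|^2.$$

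Summing over $i$ contradicts $\sum R_n^{-2}=\infty$. Choose an infinite set $\mathcal N$ along which $v_{n+R_n}-v_n\to0$.

Let $b_m=\|v_m\|^2-\lim_n\|v_n\|^2$. Summing (3.8) gives

$$\langle v_m-v_n,q\rangle\le2^nF(q)+b_m/2\qquad(m<n). \tag{3.9}$$

Let $M=\max\{1,\|x_1\|\}$. For large $l$ we have $\omega_l\le1$, and so $v_l/M\in V_l$. By (3.7), the reflected point $q_n=-v_{n+R_n}/(MK)$ lies in $V_n$ for large $n$.

Fix $m$ and $i$, and apply (3.9) with $n-i$ in place of $n$ and with $q=q_n$. We obtain

$$\langle v_{n-i}-v_m,v_{n+R_n}\rangle\le MK\big(2^{-i}+b_m/2\big).$$

Along $\mathcal N$, both $v_{n-i}-v_n$ and $v_{n+R_n}-v_n$ tend to $0$. Let $n\to\infty$ in $\mathcal N$ and then let $i\to\infty$. This gives

$$\limsup_{n\in\mathcal N}\langle v_n-v_m,v_n\rangle\le MKb_m/2.$$

Since $\|v_n-v_m\|^2=\|v_m\|^2-\|v_n\|^2+2\langle v_n-v_m,v_n\rangle$, it follows that

$$\limsup_{n\in\mathcal N}\|v_n-v_m\|^2\le(1+MK)\,b_m.$$

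As $b_m\to0$, the triangle inequality shows that $(v_m)$ is Cauchy.

(ii) Choose $n_0$ with $R_{n_0}\ge16$, and define recursively, for $i\ge0$,

$$J_0=J_1=J_2=4,\qquad n_{i+1}=n_i+J_i,\qquad J_{i+3}=\lfloor R_{n_i}/4\rfloor.$$

The sequence $(J_i)$ is nondecreasing. For $n_i\le n<n_{i+1}$ we have $R_n\le5J_{i+4}$. Therefore $\sum J_i/J_{i+4}^2\le25\sum R_n^{-2}<\infty$. The arithmetic-geometric mean inequality gives

$$\frac1{J_i}\le\frac{J_i}{J_{i+4}^2}+2\Big(\frac1{J_i}-\frac1{J_{i+4}}\Big),$$

so $\sum1/J_i<\infty$.

Let $F=\psi$ be the function (2.3) for $(n_i)_{i\ge1}$. By (3.5), $\Phi_F\asymp\psi$. The spiral is a nonconvergent path, so (SC) fails.

It remains to check (3.7). Let $x\in V_{n+R_n}$ and put $\xi_i=\langle e_i,x\rangle$. Then

$$\psi(-x)\le\psi(x)+\sum_j2^{-j}\langle a_j,x\rangle^2.$$

The stages with $n_i>n+2$ contribute at most $2^{-n-2}$ to this sum. If $n_i\le n+2$, then $n_{i-1}\le n$ and

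$$n_{i+3}-n_i\le4J_{i+2}-4\le R_{n_{i-1}}-4\le R_n-4.$$

The contribution of such a stage is at most

$$2^{1-n_i}(\xi_i^2+\xi_{i+1}^2)\le2^{R_n-3}\big(2^{-n_{i+2}}\xi_i^2+2^{-n_{i+3}}\xi_{i+1}^2\big).$$

Together these stages contribute at most $2^{R_n-2}\psi(x)\le2^{-n-2}$. Since $\psi(x)\le2^{-n-1}$, we conclude that $\psi(-x)\le2^{-n}$. □

**Remark 3.6.** The case $R_n=1$ already covers even functions, functions that are even up to a fixed dilation, and functions whose set of minimizers has an interior point. For $R_n=\lceil n^a\rceil$ with $a\ge0$, condition (3.7) guarantees strong convergence in infinite dimensions exactly when $a\le1/2$.

## 4. Applications

### 4.1. Convex minimization problems

Two convex functions of comparable size can have very different gradients and trajectories. Nevertheless, strong convergence holds for both or for neither.

**Theorem 4.1.** *Let $F$ and $G$ be objectives as in Theorem 3.4, translated so that $F(0)=\min F=0$ and $G(0)=\min G=0$. Suppose that, for some $K\ge1$,*

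$$F(x/K)\le G(x)\le F(Kx)\qquad\text{for all }x.$$

*Then $F$ has property* (SC) *if and only if $G$ does. The hypothesis holds in particular when $F\asymp G$.*

*Proof.* The last assertion follows from convexity. The envelopes inherit the hypothesis, so $\Phi_F(x/K)\le\Phi_G(x)$ and $\Phi_G(x/K)\le\Phi_F(x)$.

Let $(u_j)$ be a $\Phi_G$-path. Taking $q=0$ in (3.1) shows that the numbers $\delta_j'=\|u_j\|^2-\|u_{j+1}\|^2+\delta_j$ are nonnegative and summable. For every $q$,

$$\begin{aligned}\Big\|\frac{u_{j+1}}K-q\Big\|^2-\Big\|\frac{u_j}K-q\Big\|^2&=\Big\|u_{j+1}-\frac qK\Big\|^2-\Big\|u_j-\frac qK\Big\|^2+(1-K^{-2})\big(\|u_j\|^2-\|u_{j+1}\|^2\big)\\&\le\tau_j\Phi_F(q)+(\delta_j+\delta_j')(1+\|q\|).\end{aligned}$$

Also $\Phi_F(u_j/K)\le\Phi_G(u_j)$. Thus $(u_j/K)$ is a $\Phi_F$-path, and (SC) for $F$ implies (SC) for $G$. The converse is symmetric. □

**Corollary 4.2.** *Let $Q$ be a nonempty closed convex set. The projected gradient method with admissible step sizes converges strongly from every starting point, for every convex $h$ with Lipschitz gradient that attains its minimum on $Q$, if and only if every bounded subset of $Q$ is relatively compact.*

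*Proof.* The normal cone operator of $Q$ has domain $Q$ and contains $0$ at each point of $Q$. So it is demiregular exactly when every weakly convergent sequence in $Q$ converges strongly. Apply Theorem 3.3(b). □

### 4.2. Image restoration problems

Let $\Omega\subset\mathbb R^d$ be a nonempty bounded open set, and let $\mathcal H=L^2(\Omega;\mathbb R^N)$. Let $\phi:\mathbb R^N\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and convex. Consider the objective

$$F(x)=\frac12\|\mathbf Hx-y\|^2+\int_\Omega\phi(x(\omega))\,d\omega, \tag{4.1}$$

where $\mathbf H$ is a bounded linear operator on $\mathcal H$. When $N=1$ and $\phi$ is a multiple of $|\cdot|$, this is the continuous form of the restoration model in [6].

Put $E=\operatorname{env}\phi$ and

$$\Delta(t,s)=E(t+s)-E(t)-\langle\nabla E(t),s\rangle.$$

We use two conditions on $\phi$.

- **(C)** $E$ is strictly convex, and $E(t)\ge c|t|^2-C$ for some $c,C>0$ and all $t$.
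- **(R)** There is $K\ge1$ such that $\Delta(t,-s/K)\le\Delta(t,s)$ for all $t,s\in\mathbb R^N$.

**Theorem 4.3.** *Let $\phi$ be semialgebraic. The following are equivalent.*

(i) *The objective (4.1) has property* (SC) *for all $\mathbf H$ and $y$ for which it has a minimizer.*

(ii) *The same holds when $\mathbf H$ is restricted to injective Hilbert–Schmidt operators.*

(iii) *$\phi$ satisfies* (C) *or* (R).

*The implication from* (iii) *to* (i) *does not require semialgebraicity.*

*Proof.* Let $p$ be a minimizer, and put $b=\mathbf H^*(y-\mathbf Hp)$ and $\mathbf t=p+b$. Subdifferentials and envelopes of integral functionals are computed pointwise [24]. So $b\in\partial\phi(p)$, that is, $b=\nabla E(\mathbf t)$, almost everywhere. Completing the square in (3.5) gives

$$\Phi_F(p+v)\asymp\Psi(v):=\tfrac12\|\mathbf Hv\|^2+D(v),\qquad D(v)=\int_\Omega\Delta(\mathbf t(\omega),v(\omega))\,d\omega. \tag{4.2}$$

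Thus $F$ has (SC) exactly when every $\Psi$-path converges strongly.

Suppose that (C) holds. Then $\Delta(t,s)>0$ for $s\ne0$, and $\Delta(t,s)\ge c|s|^2-C(1+|t|^2)$. Any $\Psi$-path $(v_j)$ satisfies $D(v_j)\to0$. Each subsequence therefore has a further subsequence along which $\Delta(\mathbf t,v_j)\to0$ almost everywhere with an integrable majorant. Along it, $v_j\to0$ almost everywhere and $|v_j|^2$ has an integrable majorant. Hence $v_j\to0$ in $L^2$.

Suppose that (R) holds. Then $\Psi$ is convex with Lipschitz gradient, and $\Psi(-v/K)\le\Psi(v)$. Theorem 3.5(i) applies to $\Psi$ with $R_n=1$. Since $\Phi_\Psi\asymp\Psi$, every $\Psi$-path converges.

So (iii) implies (i), and (i) plainly implies (ii). Assume now that (C) and (R) both fail. We construct a counterexample to (ii) in four steps.

*Step 1: nearly flat directions.* Fix $\Omega_0\subset\Omega$ with $|\Omega_0|=|\Omega|/2$. We claim that there are $t_0\in\mathbb R^N$, $\rho\in(0,1]$ and an orthonormal sequence $(e_i)$ supported in $\Omega_0$ such that

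$$\int_{\Omega_0}\Delta(t_0,2\rho e_i)\to0. \tag{4.3}$$

If $E$ is affine on a segment $[t_0-s,t_0+s]$ with $s\ne0$, take normalized multiples of $r_is$, where the $r_i$ are orthogonal $\pm1$-valued functions on $\Omega_0$. The integrals then vanish for small $\rho$.

Otherwise the growth condition in (C) fails. Then there are vectors $w_i$ with $|w_i|\to\infty$ and $\Delta(0,w_i)/|w_i|^2\to0$. After passing to a subsequence, choose disjoint sets $Z_i\subset\Omega_0$ of measure $|w_i|^{-2}$. Take $t_0=0$, $\rho=1/2$ and $e_i=w_i\mathbf 1_{Z_i}$.

*Step 2: nearly one-sided variables.* For every $K\ge1$ there are $t,s$ with $\Delta(t,-s/K)>\Delta(t,s)$. The function $\Delta$ is semialgebraic, so $t$ and $s$ can be chosen as semialgebraic functions of $K$ [25]. A real semialgebraic function of $K$ is bounded by a power of $K$ for large $K$ [26]. Hence there is $\nu\ge1$ such that, for every large $K$, some $t,s$ satisfy

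$$\Delta(t,-s/K)>\Delta(t,s),\qquad 1+|t|^2+|s|^2\le K^\nu\Delta(t,-s/K). \tag{4.4}$$

This is the only use of semialgebraicity.

For such a pair, put $\xi=-\nabla_s\Delta(t,-s/K)$ and $\sigma=\langle\xi,s\rangle$. The function $\Delta(t,\cdot)$ is nonnegative and convex, vanishes at $0$, and has a $1$-cocoercive gradient. Therefore

$$\frac\sigma K\ge\Delta(t,-s/K)>\Delta(t,s),\qquad |\xi|^2\le\frac\sigma K,\qquad -\langle\xi,v\rangle\le\Delta(t,v)+\frac\sigma K\quad(v\in\mathbb R^N). \tag{4.5}$$

Put $\kappa=1/(4\nu)$, $K_l=2^{\kappa l}$ and $n_i=(i+i_0)^3$. Choose the integer $i_0\ge1$ so large that (4.4) is available for all $K_l$ with $l\ge n_1$, and

$$\sum_{l\ge n_1}2^{-3l/4}\le|\Omega|/2,\qquad n_{i+2}\le(1+\kappa/2)n_i\quad(i\ge1).$$

For $l\ge n_1$, let $t_l,s_l,\xi_l,\sigma_l$ correspond to $K_l$, and put $m_l=2^{-l}/\sigma_l$. By (4.4) and (4.5),

$$m_l\big(1+|t_l|^2+|s_l|^2\big)\le2^{-3l/4}. \tag{4.6}$$

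Choose disjoint sets $\Omega_l\subset\Omega\setminus\Omega_0$ with $|\Omega_l|=m_l$. Define $\mathbf t=t_l$ on $\Omega_l$ and $\mathbf t=t_0$ elsewhere. Then $\mathbf t$, $b=\nabla E(\mathbf t)$ and $p=\mathbf t-b$ belong to $\mathcal H$. Define $D$ as in (4.2), and put

$$\mathbf s_l=s_l\mathbf 1_{\Omega_l},\qquad \ell_l(v)=2^l\int_{\Omega_l}\langle\xi_l,v\rangle.$$

Then $\ell_l(\mathbf s_l)=1$, and (4.5) gives

$$2^{-l}\|\ell_l\|^2\le\frac1{K_l},\qquad -\ell_l(v)\le2^lD(v)+\frac1{K_l},\qquad D(a\,\mathbf s_l)\le\frac{2^{-l}}{K_l}\quad(0\le a\le1). \tag{4.7}$$

*Step 3: the path.* By (4.3) and $e_i\rightharpoonup0$, we may replace $(e_i)$ by a subsequence with

$$D(2\rho e_i)+\langle b,e_i\rangle^2\le4^{-n_{i+1}}.$$

Take the spiral of Lemma 2.4 and put

$$\hat u_j=\rho u_j+\zeta_j,\qquad \zeta_j=\sum_{n_1\le l<j}c_{lj}\mathbf s_l,\qquad c_{lj}=-\rho\langle a_l,u_j\rangle\in[0,1].$$

If $c_{lj}\ne0$ and $l$ is in stage $i$, then $j<n_{i+2}$. Hence $j\le(1+\kappa/2)l\le9l/8$. Using (4.6) and $|\nabla E(t)|\le C(1+|t|)$, we get

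$$\|\zeta_j\|\le C2^{-j/3},\qquad |\langle b,\zeta_j\rangle|\le C2^{-2j/3}. \tag{4.8}$$

In particular, $(\hat u_j)$ does not converge strongly.

The functional $D$ is additive over disjoint supports. So (4.7) gives

$$\sum_j2^jD(\zeta_j)\le\sum_l\ \sum_{j\le(1+\kappa/2)l}2^{j-l-\kappa l}\le\sum_l2^{1-\kappa l/2}<\infty.$$

By Lemma 2.4(ii), we also have $D(\rho u_j)+\langle b,u_j\rangle^2\le C4^{-j}$.

Define $\Lambda_l(v)=\langle a_l,v\rangle+\ell_l(v)$. Then $\Lambda_l(\hat u_j)=0$ for $l<j$, and $\Lambda_l(\hat u_j)=\rho\langle a_l,u_j\rangle$ for $l\ge j$. Combining these facts with Lemma 2.4(v) and (4.8), we obtain

$$\sum_j2^j\Big(D(\hat u_j)+\langle b,\hat u_j\rangle^2+\sum_l2^{-l}\Lambda_l(\hat u_j)^2\Big)<\infty. \tag{4.9}$$

*Step 4: the operator and the data.* Extend the vectors $e_i$ and $\mathbf s_l/\|\mathbf s_l\|$ to an orthonormal basis $(f_k)$. Each $f_k$ is orthogonal to all but finitely many $\hat u_j$. So we can choose summable weights $\pi_k>0$ with $\sum_{k,j}\pi_k2^j\langle f_k,\hat u_j\rangle^2<\infty$.

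Define a positive self-adjoint operator $\mathbf H$ by

$$\tfrac12\|\mathbf Hv\|^2=\langle b,v\rangle^2+\sum_l2^{-l}\Lambda_l(v)^2+\sum_k\pi_k\langle f_k,v\rangle^2.$$

This quadratic form vanishes only at $0$, and it has finite trace by (4.7). Thus $\mathbf H$ is injective and Hilbert–Schmidt.

Since $|\langle b,v\rangle|\le\|\mathbf Hv\|$, the Riesz representation theorem gives $z$ with $b=\mathbf H^*z$. Put $y=\mathbf Hp+z$. Then $\mathbf H^*(y-\mathbf Hp)=b\in\partial\phi(p)$ almost everywhere. So $p$ is the unique minimizer of (4.1), and (4.2) applies.

It remains to show that $(\hat u_j)$ is a $\Psi$-path with $\tau_j=2^{j+1}$. We have $\sum_j2^j\Psi(\hat u_j)<\infty$ by (4.9) and the choice of $\pi_k$. By (4.7),

$$\langle a_j,q\rangle\le\Lambda_j(q)+2^jD(q)+1/K_j.$$

Since $\rho d_j\le1$, it follows that

$$2\rho d_j\langle a_j,q\rangle-\rho^2d_j^2\le\Lambda_j(q)^2+2^{j+1}D(q)+2/K_j\le2^{j+1}\Psi(q)+2/K_j.$$

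Lemma 2.4(iv) and (4.8) now give (3.1) for $(\hat u_j)$, with the summable errors $\delta_j=2/K_j+C2^{-j/3}$. This path does not converge, so (ii) fails. □

**Example 4.4.** Let $N=1$. For $0<a<1$ we use the elementary estimate

$$\int_0^1(1-r)(1+|t+rs|)^{-a}\,dr\asymp(1+|t|+|s|)^{-a}. \tag{4.10}$$

(a) The elastic net $|t|+t^2$ and the powers $|t|^q$ with $q\ge2$ satisfy (C). For $1<q<2$ we have $E''(t)\asymp(1+|t|)^{q-2}$. By (4.10), $\Delta(t,s)\asymp s^2(1+|t|+|s|)^{q-2}$, which gives (R). For these penalties, viscosity is never needed for strong convergence.

(b) Let $\phi$ be a positive multiple of $|t|$, the Huber function, or the indicator of a half-line or of a nondegenerate compact interval. Then $E$ has a nontrivial maximal affine piece with a finite endpoint $t$. If $s$ is small and points into that piece, then $\Delta(t,s)=0<\Delta(t,-s/K)$ for every $K$. So (C) and (R) both fail. In particular, the theorem of [20] on $\ell^1$ penalties has no analogue for the $L^1$ penalty on $L^2(\Omega)$.

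(c) The penalty $\sqrt{1+t^2}$ is smooth, even and strictly convex, yet it also fails both conditions. It grows linearly, so (C) fails. As $K\to\infty$, we have $\Delta(K,-2K)=2KE'(K)\to\infty$, while $\Delta(K,2K^2)\le2K^2(1-E'(K))=O(1)$. So (R) fails.

**Remark 4.5.** Semialgebraicity cannot be omitted from Theorem 4.3. Let

$$E''(t)=\tfrac12(1+|t|)^{-1/2}\log(e+t_+).$$

Since $0<E''\le1$, the function $E$ is the envelope of a convex function $\phi$. Condition (C) fails because $E$ is subquadratic. Condition (R) fails because $\Delta(0,s/K)/\Delta(0,-s)\to\infty$ as $s\to\infty$, for each $K$.

On the other hand, use (4.10) and split $\Omega$ according to whether $1+|\mathbf t|+|v|\le8^n$. This gives

$$\Psi(-v)\le Cn\Psi(v)+C2^{-n}\|v\|^2\qquad(n\ge1).$$

So $\Psi$ satisfies (3.7) with $R_n=\lceil\log_2(n+1)\rceil$. By Theorem 3.5, every solvable problem (4.1) with this penalty has property (SC).

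## 5. Conclusions

We have determined, in three settings, when the scheme of [6] with admissible parameters converges in norm without its viscosity term. If the cocoercive operator is arbitrary, demiregularity of the backward operator is necessary and sufficient. If a convex objective is known only through the asymmetry bound (3.7), the exact condition is $\sum R_n^{-2}=\infty$. For least squares with a pointwise convex semialgebraic penalty, convergence on all solvable problems is equivalent to (C) or (R). These results concern norm convergence only; viscosity also selects a particular solution, which Algorithm 1 need not do.

Three questions are left open. We do not classify all non-semialgebraic penalties, and Remark 4.5 shows that the answer for them is different. The operators built in Theorem 4.3 are integral operators but not convolutions, so that theorem does not decide the question for a prescribed blur. Finally, our inertial terms are summable, and Nesterov momentum is not treated.
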